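\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\pn}{\partial_{\nu}}
\newcommand{\vfi}{\varphi}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\js}{\langle\sigma\rangle}
\newenvironment{pr}{\par\smallskip\noindent\textbf{Proof :}\ }{\hfill\rule{1ex}{1ex}\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\title{Local energy decay and harmonic measure for a plate--wave transmission problem with a localized Kelvin-Voigt damping}
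\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an Euler-Bernoulli plate, with Kelvin-Voigt damping on a small interior open set, be surrounded by an undamped membrane. For data in the domain of the $k$-th power of the generator, the total energy is known to be $O((\ln t)^{-2k})$. How fast does the plate itself come to rest? For smooth domains of dimension $n\geq2$ and $k\geq1$, with no geometric control condition, we prove that the energy of the plate is $O((\ln t)^{-2k-2})$ and that the energy on compact subsets of its interior is $O((\ln t)^{-4k})$. If the data are Gevrey vectors of the generator of order $1<s<2$, this interior energy decays polynomially. In the plane it is then $O(t^{-\alpha})$ near a point $x$, for every $\alpha$ smaller than the harmonic measure of the damping region at $x$. For concentric balls with a central radial damper we show that these exponents are optimal, that the polynomial decay outside the damper fails for $s>2$, and that the total energy has no polynomial rate for any $s>1$.
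\end{abstract}

\section{Introduction}
A viscoelastic patch dissipates energy through the internal friction of its material, and the Kelvin-Voigt law is the simplest model of this effect. When the patch lies on one member of a composite structure, there are two decay rates to consider: that of the whole structure, and that of the member which carries the patch.

For plates coupled to membranes the literature concerns the first rate. Ammari and Nicaise~\cite{AN} obtain exponential decay when both components are damped, under a geometric condition. If a structurally damped or thermoelastic plate surrounds an undamped membrane, the decay is polynomial and not exponential~\cite{B1,B2}. For a localized Kelvin-Voigt damping, Hassine proved polynomial decay in dimension one~\cite{Ha2} and logarithmic decay in any dimension~\cite{Ha}.

We ask for the second rate in the model of~\cite{Ha}. The membrane may store energy for a very long time, and it never stops shaking the edge of the plate. Does the plate nevertheless come to rest faster than the whole system? Does the answer depend on the point of the plate?

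We first recall the model. Let $n\geq2$, let $\Omega_{1}\Subset\Omega\subset\R^{n}$ be bounded domains with smooth connected boundaries $S$ and $\Gamma$, and put $\Omega_{2}=\Omega\setminus\overline{\Omega}_{1}$. With $\nu$ the outward normal of $\Omega_{1}$, the system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\p_{t}^{2}u_{1}+\Delta(\Delta u_{1}+a\Delta\p_{t}u_{1})=0&\text{in }\Omega_{1}\times(0,\infty),\\
\p_{t}^{2}u_{2}-\Delta u_{2}=0&\text{in }\Omega_{2}\times(0,\infty),\\
u_{1}=u_{2},\quad\pn u_{1}=0,\quad\pn\Delta u_{1}+\pn u_{2}=0&\text{on }S\times(0,\infty),\\
u_{2}=0&\text{on }\Gamma\times(0,\infty).
\end{array}\right.
\end{equation}
Throughout, $a\in L^{\infty}(\Omega_{1})$ is non-negative and vanishes near $S$, and $\omega\subset\Omega_{1}$ is a non-empty open set on which $a$ is locally bounded below by positive constants.

The energy space is $\HH=X\times H$, where $H=L^{2}(\Omega_{1})\times L^{2}(\Omega_{2})$ and
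\begin{gather*}
X=\{u\in H^{2}(\Omega_{1})\times H^{1}(\Omega_{2}):\ u_{1}=u_{2}\text{ and }\pn u_{1}=0\text{ on }S,\ u_{2}=0\text{ on }\Gamma\},\\
\|u\|_{X}^{2}=\|\Delta u_{1}\|_{L^{2}(\Omega_{1})}^{2}+\|\nabla u_{2}\|_{L^{2}(\Omega_{2})}^{2}.
\end{gather*}
For $U=(u,v)\in X\times X$, let $M=M[U]=\Delta u_{1}+a\Delta v_{1}$ be the bending moment. The operator
\begin{gather*}
\A U=\big(v,(-\Delta M,\Delta u_{2})\big),\\
\D(\A)=\{U\in X\times X:\ \A U\in\HH,\ \pn M+\pn u_{2}=0\text{ on }S\},
\end{gather*}
generates a contraction semigroup~\cite[Theorem 2.1]{Ha}. We write $U(t)=\e^{t\A}U_{0}$ and $\|U_{0}\|_{k}=\sum_{j=0}^{k}\|\A^{j}U_{0}\|$, where $\|\cdot\|$ is the norm of $\HH$. The total energy, and the energy in a set $K\subset\Omega_{1}$, are
\[
E(t)=\frac12\|U(t)\|^{2},\qquad E_{K}(t)=E_{K}[U(t)],\qquad E_{K}[U]=\frac12\int_{K}\big(|v_{1}|^{2}+|\Delta u_{1}|^{2}\big)\,\ud x .
\]
The theorem of~\cite{Ha} is the bound $E(t)\leq C(\ln(2+t))^{-2k}\|U_{0}\|_{k}^{2}$. To our knowledge, nothing better was known for $E_{K}$ in this setting. Our first result is the following.

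\begin{thm}\label{T1}
Let $k\geq1$ be an integer and let $K\subset\Omega_{1}$ be compact. There is $C>0$ such that, for all $U_{0}\in\D(\A^{k})$ and $t\geq0$,
\begin{equation}\label{main}
E_{\Omega_{1}}(t)\leq\frac{C\|U_{0}\|_{k}^{2}}{(\ln(2+t))^{2k+2}},\qquad
E_{K}(t)\leq\frac{C\|U_{0}\|_{k}^{2}}{(\ln(2+t))^{4k}}.
\end{equation}
If moreover $U_{0}$ vanishes outside $K$, then the total energy satisfies $E(t)\leq C(\ln(2+t))^{-4k}\|U_{0}\|_{k}^{2}$.
\end{thm}

For smoother data the gain is much larger. Fix $s>1$ and $h>0$, and consider the set of Gevrey vectors
\[
\G^{s}=\Big\{U_{0}\in\bigcap_{j}\D(\A^{j}):\ \|\A^{j}U_{0}\|\leq h^{j}(j!)^{s}\text{ for all }j\geq0\Big\}.
\]
For example, suppose that the data of the plate vanish and that those of the membrane are Gevrey functions of order $s$ with compact support in $\Omega_{2}$. Then $U_{0}$ is a multiple of an element of $\G^{s}$, for some $h$.

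The \emph{decay exponent} $\theta(x)\in[0,1]$ at $x\in\Omega_{1}$ is the supremum of the numbers $\alpha\leq1$ for which $x$ has a neighborhood $\mathcal V$ with $\sup_{U_{0}\in\G^{s}}E_{\mathcal V}(t)=O(t^{-\alpha})$. The function $\theta$ is lower semicontinuous, and for compact $K\subset\Omega_{1}$ we have
\begin{equation}\label{cpt}
\sup_{U_{0}\in\G^{s}}E_{K}(t)\leq C(1+t)^{-\alpha}\qquad\text{whenever }\alpha<\min_{K}\theta .
\end{equation}
The \emph{harmonic measure} $\Theta$ of $\omega$ in $\Omega_{1}$ is the smallest non-negative superharmonic function on $\Omega_{1}$ which is at least $1$ on $\omega$. For smooth $\omega$ it is the continuous function equal to $1$ on $\overline\omega$, to $0$ on $S$, and harmonic in between.

\begin{thm}\label{T2}
Let $1<s<2$. Then $\theta=1$ on $\omega$ and $\theta>0$ on $\Omega_{1}$. If $n=2$, then $\theta$ is superharmonic, so that $\theta\geq\Theta$. Thus in the plane, for every compact $K\subset\Omega_{1}$ and every $\alpha<\min_{K}\Theta$, there is $C>0$ such that
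\[
E_{K}(t)\leq C(1+t)^{-\alpha}\qquad\text{for all }U_{0}\in\G^{s},\ t\geq0 .
\]
\end{thm}

The exponents in~\eqref{main} and in Theorem~\ref{T2} cannot be improved in general.

\begin{thm}\label{T3}
Let $n\geq2$, $\omega=B(0,r_{0})$, $\Omega_{1}=B(0,1)$ and $\Omega=B(0,R)$, with $0<r_{0}<1<R$. Assume that $a$ is radial and vanishes outside $\omega$.
\begin{enumerate}
\item[(i)] Let $k\geq1$ and $K=\{r_{2}\leq|x|\leq r_{3}\}$, where $r_{0}<r_{2}<r_{3}<1$. There is $c>0$ such that, for all large $t$,
\[
\sup_{\|U_{0}\|_{k}\leq1}E_{\Omega_{1}}(t)\geq c(\ln t)^{-2k-2},\qquad\sup_{\|U_{0}\|_{k}\leq1}E_{K}(t)\geq c(\ln t)^{-4k}.
\]
\item[(ii)] For every $s>1$ there is $C>0$ such that $\sup_{\G^{s}}E_{\Omega_{1}}(t)\geq\exp(-C(\ln t)^{1/s})$ for all large $t$. In particular the total energy has no polynomial decay rate on $\G^{s}$.
\item[(iii)] For $r_{0}\leq|x|<1$ we have
\[
\theta(x)=\frac{\ln|x|}{\ln r_{0}}\quad\text{if }1<s<2,\qquad\theta(x)=0\quad\text{if }s>2 .
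\]
\end{enumerate}
\end{thm}

For $n=2$ the quotient in (iii) is $\Theta(x)$. We do not claim that $\theta=\Theta$ in other geometries, and we do not determine $\theta$ for $s=2$.

The interior rate in~\eqref{main} should be compared with the results of Le Rousseau and Robbiano~\cite{RR} and of Le Rousseau and Zongo~\cite{RZ}. They consider a plate with localized viscous damping and no membrane, and obtain $E(t)=O((\ln t)^{-4})$ for strong solutions. Theorem~\ref{T1} shows that this rate holds for the plate in~\eqref{sys}, in spite of the membrane. Theorem~\ref{T2} is a dynamical counterpart of the two-constants theorem of function theory (see~\cite{Ra}).

\subsection*{The method of analysis}
The proof in~\cite{Ha} follows Lebeau~\cite{Le} and Burq~\cite{Bu}, and rests on a bound for the norm of the resolvent. Such a bound does not say where the remaining energy lies, so we work in the time domain.

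The guiding idea is the following. A motion of time frequency $\mu$ has wave number $\mu$ in the membrane and $\mu^{1/2}$ in the plate. For data in $\G^{s}$, the frequencies which matter at time $t$ are those up to about $(\ln t)^{s}$. When $1<s<2$, a factor $\e^{C\mu}$ then exceeds every power of $t$, while $\e^{C\mu^{1/2}}=t^{o(1)}$. On the scale of powers of $t$, smallness therefore spreads through the plate as it does for harmonic functions.

Local energies are not monotone in time, so we first need a pointwise decay estimate in the damping region. We get it by an averaging argument, related to the Nikolskii inequalities for shift-invariant spaces of Borwein and Erd\'elyi~\cite{BE}. As in~\cite{Ha}, we then split the plate equation into two second order equations and use Carleman estimates, here with a parameter of size $\ln t$. Integration over the level surfaces of the weight gives the rate up to $S$. Local weights show that $\theta$ is a viscosity supersolution.

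Section~\ref{S2} contains the regularity results and the decay in the damping region. The Carleman estimate is proved in Section~\ref{S3}, Theorems~\ref{T1} and~\ref{T2} in Section~\ref{S4}, and Theorem~\ref{T3} in Section~\ref{S5}.

\section{Regularity and decay in the damping region}\label{S2}
By Green's formula, $U=(u,v)\in X\times X$ belongs to $\D(\A)$, with $\A U=(v,g)$, if and only if $g\in H$ and
\begin{equation}\label{weak}
(u,\phi)_{X}+\int_{\Omega_{1}}a\Delta v_{1}\Delta\overline{\phi}_{1}\,\ud x=-(g,\phi)_{H}\qquad\text{for all }\phi\in X .
\end{equation}
The Riesz theorem shows that $\A^{-1}$ exists and is bounded. Let $\mathcal T(u,v)=(u,-v)$. By~\eqref{weak} the operator $\mathcal T\A$ is symmetric. Being onto, it is self-adjoint, and hence $\A^{*}=\mathcal T\A\mathcal T$.

Define the bounded operator $\B:\HH\to L^{2}(\Omega_{1})$ by $\B U=a^{1/2}\Delta u_{1}$. The energy identity reads $E'(t)=-\|\B\A U(t)\|^{2}$. Applied to the data $\A^{-1}U_{0}$, it gives
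\begin{equation}\label{adm}
\int_{0}^{\infty}\|\B\e^{t\A}U_{0}\|^{2}\,\ud t\leq C\|U_{0}\|^{2}\qquad(U_{0}\in\HH).
\end{equation}

Let $L$ be the positive self-adjoint operator in $H$ associated with the form $(\cdot,\cdot)_{X}$. For $\Lambda\geq1$, let $P=P_{\Lambda}$ be its spectral projection for $[0,\Lambda^{2}]$, and let $Q=1-P$. These projections are orthogonal in $H$ and in $X$, and we let them act componentwise on $\HH$. The space $X$ embeds continuously in $H^{1}_{0}(\Omega)$. Hence the min-max principle and the spectral theorem give
\begin{equation}\label{rank}
\operatorname{rank}P\leq C\Lambda^{n},\qquad\|Qu\|_{H}\leq\Lambda^{-1}\|Qu\|_{X}.
\end{equation}

\begin{lem}\label{reg}
Let $k\geq1$ and $\omega'\Subset\omega$, and let $\OO\subset\Omega_{1}$ be an open set at positive distance from $\supp(a)$. For $U\in\D(\A^{k})$ we have
\begin{gather}
\|M\|_{H^{2}(\Omega_{1})}+\|v_{1}\|_{H^{2}(\Omega_{1})}\leq C\|U\|_{1},\qquad\|\pn M\|_{L^{2}(S)}^{2}\leq C\|U\|\,\|U\|_{1},\label{r1}\\
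\|M\|_{H^{k+1}(\OO)}+\|v_{1}\|_{H^{k+1}(\OO)}\leq C\|U\|_{k},\label{r2}\\
E_{\omega'}[U]^{1/2}\leq C\big(\|\B\A^{-1}U\|+\|\B U\|+\|\B\A U\|\big).\label{r3}
\end{gather}
The estimates~\eqref{r1} also hold when $a=0$.
\end{lem}

\begin{pr}
The trace of $u_{1}$ lies in $H^{3/2}(S)$, so regularity for the Dirichlet problem gives $\|u_{2}\|_{H^{2}}\leq C\|U\|_{1}$. Thus $\pn M=-\pn u_{2}\in H^{1/2}(S)$, while $M$ and $\Delta M$ are in $L^{2}$. Regularity for the Neumann problem and the fact that $v\in X$ give the first part of~\eqref{r1}. The second part is the trace inequality $\|\nabla u_{2}\|_{L^{2}(S)}^{2}\leq C\|u_{2}\|_{H^{1}}\|u_{2}\|_{H^{2}}$.

For~\eqref{r2} we show by induction that, for every such $\OO$, $\|U\|_{k}$ controls the norms of
\[
u_{2}\in H^{k+1}(\Omega_{2}),\quad v_{2}\in H^{k}(\Omega_{2}),\quad M,v_{1}\in H^{k+1}(\OO),\quad u_{1}\in H^{k+3}(\OO).
\]
The last bound always follows from the bound on $M$ in a larger set, since $\pn u_{1}=0$ and $\Delta u_{1}=M$ outside $\supp(a)$. This settles $k=1$. For $k\geq2$, the induction hypothesis for $U$ and $\A U$ controls $u_{1},v_{1}\in H^{k+2}(\OO)$, $v_{2}\in H^{k}$, $\Delta u_{2}\in H^{k-1}$ and $\Delta M\in H^{k}(\OO)$. Dirichlet regularity gives $u_{2}\in H^{k+1}$. Hence $\pn M\in H^{k-1/2}(S)$, and local Neumann regularity gives the bound on $M$.

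Finally let $\omega'\Subset\omega''\Subset\omega$. The right side of~\eqref{r3} controls $\Delta u_{1}$, $\Delta v_{1}$ and $M[\A^{-1}U]$ in $L^{2}(\omega'')$. It therefore controls $v_{1}=-\Delta M[\A^{-1}U]$ in $H^{-2}(\omega'')$, and by interior regularity $v_{1}$ in $L^{2}(\omega')$.
\end{pr}

\begin{lem}\label{damp}
Let $k\geq1$ and $\kappa=k/(2k+n)$. Then $\|\B U(t)\|\leq C(1+t)^{-\kappa}\|U_{0}\|_{k}$ for all $U_{0}\in\D(\A^{k})$ and $t\geq0$.
\end{lem}

\begin{pr}
Taking $\phi=Qu$ in~\eqref{weak} and using~\eqref{rank}, we get
\[
\|Qu\|_{X}\leq\Lambda^{-1}\|Qg\|_{H}+C\|\B\A U\|,\qquad\|Qv\|_{H}\leq\Lambda^{-1}\|Qv\|_{X}.
\]
So $\|QU\|\leq\Lambda^{-1}\|Q\A U\|+C\|\B\A U\|$, and by iteration
\[
\|QU\|\leq\Lambda^{-k}\|\A^{k}U\|+C\sum_{j=1}^{k}\|\B\A^{j}U\|.
\]
With~\eqref{adm} this yields $\int_{0}^{t}\|QU(\sigma)\|^{2}\,\ud\sigma\leq C(t\Lambda^{-2k}+1)\|U_{0}\|_{k}^{2}$.

Let $(\Phi_{l})$ be an orthonormal basis of $P\HH$. For every $\sigma\in[0,t]$ we have $U(t)=\e^{(t-\sigma)\A}(P+Q)U(\sigma)$, whence
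\[
\|\B U(t)\|^{2}\leq2\|U_{0}\|^{2}\sum_{l}\|\B\e^{(t-\sigma)\A}\Phi_{l}\|^{2}+C\|QU(\sigma)\|^{2}.
\]
We average over $\sigma$. By~\eqref{adm} and~\eqref{rank}, $\|\B U(t)\|^{2}\leq C(\Lambda^{n}/t+\Lambda^{-2k})\|U_{0}\|_{k}^{2}$. For $t\geq1$ we take $\Lambda=t^{1/(2k+n)}$. For $t\leq1$ there is nothing to prove.
\end{pr}

\section{Carleman estimate up to a level surface}\label{S3}
A smooth real function $\vfi$ is called \emph{admissible} at $x$ if $\nabla\vfi(x)\neq0$ and, with $N=\nabla\vfi(x)/|\nabla\vfi(x)|$,
\[
\vfi''(x)(N,N)+\vfi''(x)(\xi,\xi)>0\qquad\text{for all unit vectors }\xi\perp N .
\]
This is H\"ormander's sub-ellipticity condition for $\Delta$. In the plane it means that $\nabla\vfi\neq0$ and $\Delta\vfi>0$. For $\lambda\in\R$ and $\tau>0$ we set
\begin{align*}
\mathcal I_{\lambda}(y)&=\int_{\vfi>\lambda}\e^{2\tau\vfi}\big(\tau^{3}|y|^{2}+\tau|\nabla y|^{2}\big)+\tau^{3}\e^{2\tau\lambda}\int_{\vfi=\lambda}|y|^{2},\\
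\mathcal J_{\lambda}(y,g)&=\int_{\vfi>\lambda}\e^{2\tau\vfi}|g|^{2}+\tau\e^{2\tau\lambda}\int_{\vfi=\lambda}|\nabla y|^{2}.
\end{align*}
The next estimate comes from the classical computation (see for instance~\cite{FI}). We include it because we need the sign of the boundary terms and the uniformity in $\lambda$ and $\mu$.

\begin{thm}\label{carl}
Let $\vfi$ be admissible at every point of a compact set $F\subset\R^{n}$. There are $C,\varepsilon_{0},\tau_{0}>0$ such that
\[
\mathcal I_{\lambda}(y)\leq C\mathcal J_{\lambda}\big(y,(\Delta+\mu)y\big)
\]
for all $\lambda\in\R$, $\tau\geq\tau_{0}$, $\mu\in[-\varepsilon_{0}\tau^{2},\varepsilon_{0}\tau^{2}]$ and $y\in H^{2}(\R^{n})$ supported in $F$.
\end{thm}

\begin{pr}
Enlarging $F$ slightly, we may assume that $y$ is smooth. Choose a smooth real function $b$ such that $-\vfi''(N,N)<b<\vfi''(\xi,\xi)$ on $F$ for all unit $\xi\perp N$. Then on $F$, for all $\xi\in\mathbb C^{n}$,
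\begin{equation}\label{pos}
\vfi''(\nabla\vfi,\nabla\vfi)+b|\nabla\vfi|^{2}\geq c,\qquad\vfi''(\xi,\overline\xi)-b|\xi|^{2}\geq c|\xi|^{2}-C|\nabla\vfi\cdot\xi|^{2}.
\end{equation}
Put $w=\e^{\tau\vfi}y$, $T=\tau^{2}|\nabla\vfi|^{2}+\mu$, $q=\Delta\vfi-2b$ and
\[
A_{1}w=\Delta w+Tw,\qquad A_{2}w=-2\tau\nabla\vfi\cdot\nabla w-\tau qw .
\]
Then $A_{1}w+A_{2}w=\e^{\tau\vfi}(\Delta+\mu)y+2\tau bw$. So, in $L^{2}(\{\vfi>\lambda\})$,
\[
\|A_{2}w\|^{2}+2\re(A_{1}w,A_{2}w)\leq2\|\e^{\tau\vfi}(\Delta+\mu)y\|^{2}+C\tau^{2}\|w\|^{2}.
\]
The outward normal on $\{\vfi=\lambda\}$ is $-N$. With $\nabla'$ the tangential gradient, integration by parts gives
\begin{align*}
\re(A_{1}w,A_{2}w)={}&2\tau\int_{\vfi>\lambda}\big(\vfi''(\nabla w,\nabla\overline w)-b|\nabla w|^{2}\big)+\tau\re\int_{\vfi>\lambda}\overline w\,\nabla q\cdot\nabla w\\
&+2\tau\int_{\vfi>\lambda}\big(\tau^{2}\vfi''(\nabla\vfi,\nabla\vfi)+bT\big)|w|^{2}\\
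&+\tau\int_{\vfi=\lambda}\Big(|\nabla\vfi|\big(|\p_{N}w|^{2}-|\nabla'w|^{2}+T|w|^{2}\big)+q\,\re(\overline w\,\p_{N}w)\Big).
\end{align*}
Take $\varepsilon_{0}$ small and $\tau_{0}$ large. The surface integrand is then at least $c\tau^{2}|w|^{2}-C|\nabla'w|^{2}$, and $\nabla'w=\e^{\tau\lambda}\nabla'y$. By~\eqref{pos}, the volume terms add up to at least
\[
c\tau^{3}\|w\|^{2}+c\tau\|\nabla w\|^{2}-C\tau\|\nabla\vfi\cdot\nabla w\|^{2}.
\]
The negative term is absorbed, because $\tau\|\nabla\vfi\cdot\nabla w\|^{2}\leq\tau^{-1}\|A_{2}w\|^{2}+C\tau\|w\|^{2}$. Returning from $w$ to $y$ gives the result.
\end{pr}

We now add the time variable, denoted by $\sigma$. The letter $t$ is kept for the instant at which the energy is estimated. The \emph{spectrum} of a bounded function of $\sigma$ is the support of its Fourier transform, and $\js=(1+\sigma^{2})^{1/2}$.

Fix a positive Schwartz function $\rho$ with spectrum in $[-1,1]$ and $|\rho'|\leq\rho$. One is obtained by convolving $\e^{-|\sigma|}$ with a non-zero, non-negative Schwartz function with spectrum in $[-1,1]$. For $t,\ell\geq1$ and a Hilbert space $Y$, put
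\[
\rho_{t,\ell}(\sigma)=\ell^{1/2}\rho(\ell(\sigma-t)),\qquad\av{f}_{Y}=\|\rho_{t,\ell}f\|_{L^{2}(\R;Y)}.
\]
The subscript is omitted when $Y=L^{2}(\Omega_{1})$. By Peetre's inequality, for each $\alpha\in\R$,
\begin{equation}\label{av1}
\av{f}_{Y}\leq Ct^{-\alpha}\sup_{\sigma}\js^{\alpha}\|f(\sigma)\|_{Y}.
\end{equation}
If $f$ is bounded with spectrum in $[-\Lambda,\Lambda]$, where $\Lambda\geq\ell$, then $\rho_{t,\ell}f$ has spectrum in $[-2\Lambda,2\Lambda]$. Since $|\rho_{t,\ell}'|\leq\ell\rho_{t,\ell}$, the Plancherel theorem gives
\begin{equation}\label{av2}
\|f(t)\|_{Y}\leq C(\Lambda/\ell)^{1/2}\av{f}_{Y},\qquad\av{\p_{\sigma}f}_{Y}\leq3\Lambda\av{f}_{Y}.
\end{equation}

\begin{cor}\label{carlt}
In the setting of Theorem~\ref{carl} there are $C,\varepsilon_{1}>0$ with the following property. Let $\tau\geq\tau_{0}$, $1\leq\ell\leq\Lambda\leq\varepsilon_{1}\tau^{2}$ and $\ell\leq\varepsilon_{1}\tau^{3/2}$. Let $y:\R\to H^{2}(\R^{n})$ be bounded, with spectrum in $[-\Lambda,\Lambda]$ and values supported in $F$. Then, for all $\lambda\in\R$, all $t\geq1$ and either sign,
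\[
\int_{\R}\rho_{t,\ell}^{2}\,\mathcal I_{\lambda}(y)\,\ud\sigma\leq C\int_{\R}\rho_{t,\ell}^{2}\,\mathcal J_{\lambda}\big(y,(\Delta\mp i\p_{\sigma})y\big)\,\ud\sigma .
\]
\end{cor}

\begin{pr}
Let $\varepsilon_{1}\leq\varepsilon_{0}/2$. We apply Theorem~\ref{carl} to the Fourier transform of $\rho_{t,\ell}y$ and integrate in the frequency. The commutator $\rho_{t,\ell}'y$ adds to the right side at most $C\ell^{2}\tau^{-3}\leq C\varepsilon_{1}^{2}$ times the left side. This is absorbed if $\varepsilon_{1}$ is small.
\end{pr}

We also need one global weight. Fix balls $B_{0}\Subset B_{1}\Subset\omega$. By the lemma of Fursikov and Imanuvilov (\cite[Lemma 1.1]{FI}, \cite[Lemma 2.68]{Co}) there is $\eta\in C^{\infty}(\overline\Omega_{1})$, positive in $\Omega_{1}$ and zero on $S$, with no critical point in $\overline\Omega_{1}\setminus B_{0}$. For large $\beta$, the function
\[
\vfi_{0}=\frac{\e^{\beta\eta}-1}{\e^{\beta\max\eta}-1}
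\]
is admissible on $\overline\Omega_{1}\setminus B_{0}$. It satisfies $0<\vfi_{0}\leq1$ in $\Omega_{1}$, and any smooth extension is negative just outside $\overline\Omega_{1}$. By extending $y$ across $S$, we may use Corollary~\ref{carlt} with $\vfi_{0}$ and $\lambda\geq0$ for functions with values in $H^{2}(\Omega_{1})$ which vanish on $B_{0}$.

\section{Local energy estimates}\label{S4}
\subsection*{The filtered solution}
Fix a smooth function $\chi$ equal to $0$ for $\sigma\leq0$ and to $1$ for $\sigma\geq1$. Fix a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. For $\Lambda\geq1$ and $U_{0}\in\D(\A^{k})$, $k\geq1$, set
\[
\psi_{\Lambda}(\sigma)=\Lambda\psi(\Lambda\sigma),\qquad W_{\Lambda}=\psi_{\Lambda}*(\chi U).
\]
Then $W_{\Lambda}$ has spectrum in $[-\Lambda,\Lambda]$ and $\|W_{\Lambda}(\sigma)\|_{k}\leq C\|U_{0}\|_{k}$. For each $j\geq0$ and $\alpha\in\R$, Peetre's inequality gives
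\begin{equation}\label{pee}
\big(|\psi_{\Lambda}^{(j)}|*\langle\cdot\rangle^{-\alpha}\big)(\sigma)\leq C\Lambda^{j}\js^{-\alpha}.
\end{equation}

We recall Bohr's inequality: if $f$ is bounded and its spectrum avoids $(-\Lambda/2,\Lambda/2)$, then $\|f\|_{\infty}\leq C\Lambda^{-1}\|f'\|_{\infty}$. Indeed, for $\Lambda=1$, $f$ is the convolution of $f'$ with an integrable kernel whose Fourier transform is smooth and equals $1/(i\mu)$ for $|\mu|\geq\frac14$. Applying this $j$ times, we obtain for $U_{0}\in\D(\A^{j})$
\begin{equation}\label{bohr}
\sup_{\R}\|\chi U-W_{\Lambda}\|\leq C^{j+1}\Lambda^{-j}\sup_{\R}\|(\chi U)^{(j)}\|,
\end{equation}
with $C$ independent of $j$ and $\Lambda$.

\begin{lem}\label{split}
Let $\|U_{0}\|_{k}\leq1$ and $\kappa=k/(2k+n)$. Write $W_{\Lambda}=(u,v)$ and $z_{\Lambda}^{\pm}=M[W_{\Lambda}]\pm iv_{1}$. For $\omega'\Subset\omega$ we have
\begin{equation}\label{small}
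\|(\Delta\mp i\p_{\sigma})z_{\Lambda}^{\pm}\|_{L^{2}(\Omega_{1})}+\|z_{\Lambda}^{\pm}\|_{H^{1}(\omega')}\leq C\Lambda^{2}\js^{-\kappa}.
\end{equation}
Moreover, for $j=0,1$ and every measurable $K\subset\Omega_{1}$,
\begin{equation}\label{equiv}
\Big|\,2E_{K}[\p_{\sigma}^{j}W_{\Lambda}]^{1/2}-\Big(\sum_{\pm}\|\p_{\sigma}^{j}z_{\Lambda}^{\pm}\|_{L^{2}(K)}^{2}\Big)^{1/2}\Big|\leq C\Lambda^{j+1}\js^{-\kappa}.
\end{equation}
\end{lem}

\begin{pr}
We have $\p_{\sigma}W_{\Lambda}=\A W_{\Lambda}+(f,g)$, where $(f,g)=\psi_{\Lambda}*(\chi'U)$. By~\eqref{pee} and Lemma~\ref{damp}, applied to $U_{0}$ and $\A^{-1}U_{0}$,
\[
\|\p_{\sigma}^{j}(f,g)\|+\|\p_{\sigma}^{j}\B W_{\Lambda}\|+\|\p_{\sigma}^{j}\B\A^{-1}W_{\Lambda}\|\leq C\Lambda^{j}\js^{-\kappa}\qquad(j=0,1,2).
\]
Consequently $\|\p_{\sigma}^{j}\B\A W_{\Lambda}\|\leq C\Lambda^{j+1}\js^{-\kappa}$ for $j=0,1$. Since $M-\Delta u_{1}=a^{1/2}\B\A W_{\Lambda}$, the parallelogram law gives~\eqref{equiv}. Next,
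\[
\p_{\sigma}v_{1}=-\Delta M+g_{1},\qquad\p_{\sigma}M=\Delta v_{1}+\Delta f_{1}+a^{1/2}\p_{\sigma}\B\A W_{\Lambda}.
\]
Hence $(\p_{\sigma}\pm i\Delta)z_{\Lambda}^{\pm}=\Delta f_{1}\pm ig_{1}+a^{1/2}\p_{\sigma}\B\A W_{\Lambda}$, which bounds the first term of~\eqref{small}. By~\eqref{r3} and~\eqref{equiv}, $z_{\Lambda}^{\pm}$ and $\p_{\sigma}z_{\Lambda}^{\pm}$ are $O(\Lambda^{2}\js^{-\kappa})$ in $L^{2}_{\mathrm{loc}}(\omega)$. So is $\Delta z_{\Lambda}^{\pm}$, and interior regularity bounds the second term.
\end{pr}

\subsection*{Proof of Theorem~\ref{T1}}
We may assume that $\|U_{0}\|_{k}=1$ and that $t$ is large. With $\varepsilon\in(0,\varepsilon_{1}]$ to be fixed in Step 4, set
\[
\tau=\tfrac{\kappa}{2}\ln t,\qquad\ell=\varepsilon\tau^{3/2},\qquad\Lambda=\varepsilon\tau^{2}.
\]
Thus $t^{-\kappa}=\e^{-2\tau}$. By~\eqref{bohr} and~\eqref{equiv}, for every measurable $K\subset\Omega_{1}$,
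\begin{equation}\label{red}
E_{K}(t)^{1/2}\leq\sum_{\pm}\|z_{\Lambda}^{\pm}(t)\|_{L^{2}(K)}+C\tau^{-2k}.
\end{equation}
Fix a sign and write $z_{\Lambda}^{\pm}=z^{\flat}+z^{\sharp}$, where $z^{\flat}=z_{\ell}^{\pm}$. In Steps 1 and 2, $z$ is either of these two parts. Both have spectrum in $[-\Lambda,\Lambda]$ and satisfy~\eqref{small}. By~\eqref{r1}, both are uniformly bounded in $H^{2}(\Omega_{1})$.

\emph{Step 1: the interior.} Let $\zeta$ be smooth, equal to $0$ on $B_{0}$ and to $1$ outside $B_{1}$. By~\eqref{small} and~\eqref{av1},
\[
\av{\e^{\tau\vfi_{0}}(\Delta\mp i\p_{\sigma})(\zeta z)}\leq C\Lambda^{2}\e^{-\tau}.
\]
We apply Corollary~\ref{carlt} to $\zeta z$, with the weight $\vfi_{0}$ and $\lambda=0$. By the trace theorem the right side is $O(\tau)$. The weight has a positive minimum on every compact $K\subset\Omega_{1}$, and on $B_{1}$ we may use~\eqref{small} directly. Hence, for some $c=c(K)>0$,
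\begin{equation}\label{int}
\av{z}_{L^{2}(K)}\leq C\e^{-c\tau}.
\end{equation}
Together with~\eqref{av2} and~\eqref{red}, this proves the second inequality in~\eqref{main}.

\emph{Step 2: a reverse Bernstein inequality.} Choose $\lambda_{0}>0$ so small that the smooth collar $\OO=\{0<\vfi_{0}<\lambda_{0}\}$ is at positive distance from $\supp(a)$. For $0\leq\lambda\leq\lambda_{0}$, Corollary~\ref{carlt}, divided by $\tau\e^{2\tau\lambda}$, gives
\[
\tau^{2}\av{z}_{L^{2}(\{\vfi_{0}=\lambda\})}^{2}\leq C\av{\nabla z}_{L^{2}(\{\vfi_{0}=\lambda\})}^{2}+C\e^{-\tau}.
\]
We integrate in $\lambda$, use the coarea formula, and add~\eqref{int} for $K=\Omega_{1}\setminus\OO$. This gives
\begin{equation}\label{rev}
\tau\av{z}\leq C_{0}\av{\nabla z}_{L^{2}(\OO)}+C\e^{-c\tau},
\end{equation}
where $C_{0}$ does not depend on $\varepsilon$.

\emph{Step 3: frequencies below $\ell$.} By interpolation,
\[
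C_{0}\|\nabla z^{\flat}\|_{L^{2}(\OO)}\leq\tfrac{\tau}{2}\|z^{\flat}\|_{L^{2}(\OO)}+C\tau^{-k}\|z^{\flat}\|_{H^{k+1}(\OO)}.
\]
So~\eqref{r2} and~\eqref{rev} give $\av{z^{\flat}}\leq C\tau^{-k-1}$. The spectrum of $z^{\flat}$ lies in $[-\ell,\ell]$, and~\eqref{av2} yields $\|z^{\flat}(t)\|_{L^{2}(\Omega_{1})}\leq C\tau^{-k-1}$.

\emph{Step 4: frequencies between $\ell$ and $\Lambda$.} By~\eqref{bohr}, applied to $U_{0}$ and $\A U_{0}$,
\[
\|W_{\Lambda}-W_{\ell}\|\leq C\ell^{-k},\qquad\|W_{\Lambda}-W_{\ell}\|_{1}\leq C\ell^{1-k}.
\]
Since $\pn v_{1}=0$, \eqref{r1} gives $\|\pn z^{\sharp}\|_{L^{2}(S)}\leq C\ell^{1/2-k}$. Put $G=\tau\av{z^{\sharp}}+\av{\nabla z^{\sharp}}$. The trace inequality gives $\av{z^{\sharp}}_{L^{2}(S)}\leq C\tau^{-1/2}G$. By~\eqref{av2} and~\eqref{small}, $\av{\Delta z^{\sharp}}\leq3\Lambda\av{z^{\sharp}}+C\e^{-\tau}$. Green's formula now shows that
\[
\av{\nabla z^{\sharp}}^{2}\leq3\varepsilon G^{2}+C\big(\e^{-\tau}+\tau^{-1/2}\ell^{1/2-k}\big)G .
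\]
On the other hand, $G\leq(1+C_{0})\av{\nabla z^{\sharp}}+C\e^{-c\tau}$ by~\eqref{rev}. We fix $\varepsilon$ with $12\varepsilon(1+C_{0})^{2}\leq1$ and obtain $G\leq C\tau^{-1/2}\ell^{1/2-k}$. By~\eqref{av2}, and since $k\geq1$,
\[
\|z^{\sharp}(t)\|_{L^{2}(\Omega_{1})}\leq C\Lambda^{1/2}\tau^{-3/2}\ell^{-k}\leq C\tau^{-(3k+1)/2}\leq C\tau^{-k-1}.
\]
With Step 3 and~\eqref{red}, this proves the first inequality in~\eqref{main}.

\emph{Step 5: data supported in the plate.} If $U_{0}$ vanishes outside the compact set $K$, so does $\A^{k}U_{0}$. Let $Z\in\HH$. Since $\A^{*}=\mathcal T\A\mathcal T$,
\[
|(U(t),Z)_{\HH}|=|(\A^{k}U_{0},\mathcal T\e^{t\A}\A^{-k}\mathcal TZ)_{\HH}|\leq\big(2E_{K}[\e^{t\A}\A^{-k}\mathcal TZ]\big)^{1/2}.
\]
By~\eqref{main} the right side is at most $C(\ln t)^{-2k}\|Z\|$. This completes the proof.\hfill\rule{1ex}{1ex}

\subsection*{Proof of Theorem~\ref{T2}}
The set $\G^{s}$ is bounded in every $\D(\A^{k})$. Hence Lemmas~\ref{damp} and~\ref{split} hold on $\G^{s}$ with any $\kappa<\frac12$. By~\eqref{r3} and Lemma~\ref{damp}, applied to $\A^{-1}U_{0}$, $U_{0}$ and $\A U_{0}$, we have $\theta=1$ on $\omega$. The main step is the following.

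\begin{lem}\label{touch}
Let $1<s<2$. If $\vfi$ is admissible at $x_{0}\in\Omega_{1}$, then $\theta-\vfi$ does not have a local minimum at $x_{0}$.
\end{lem}

\begin{pr}
All estimates below are uniform for $U_{0}\in\G^{s}$ and large $t$. We choose $\chi$ in the Gevrey class of order $s$, fix $s_{1}\in(s,2)$, and set
\[
\ell=1,\qquad\Lambda=(\ln t)^{s_{1}},\qquad z^{\pm}=z_{\Lambda}^{\pm}.
\]
By the Leibniz rule, $\|(\chi U)^{(j)}\|\leq C^{j+1}j^{sj}$. Taking $j=\lceil\ln t\rceil$ in~\eqref{bohr}, we get
\[
\|U(t)-W_{\Lambda}(t)\|\leq C(Cj^{s}/\Lambda)^{j}=O(t^{-1}).
\]
We use two facts.
\begin{enumerate}
\item[(a)] If $\mathcal V\subset\Omega_{1}$ is open, $\alpha\leq1$ and $\av{z^{\pm}}_{L^{2}(\mathcal V)}^{2}=O(t^{-\alpha})$ for both signs, then $\theta\geq\alpha$ on $\mathcal V$.
\item[(b)] If $B\Subset\Omega_{1}$ is a ball and $\alpha<\min_{\overline B}\theta$, then $\av{z^{\pm}}_{H^{1}(B)}^{2}=O(t^{-\alpha})$.
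\end{enumerate}
Fact (a) follows from the last display, \eqref{av2} and~\eqref{equiv}, because $\Lambda=t^{o(1)}$. For (b), choose $\alpha<\alpha'<\min_{\overline B}\theta$ and $\kappa\in(\alpha'/2,\frac12)$. By~\eqref{cpt}, $E_{\mathcal V}(\sigma)\leq C\js^{-\alpha'}$ for a neighborhood $\mathcal V$ of $\overline B$. By~\eqref{pee}, \eqref{equiv} and~\eqref{small}, the functions $z^{\pm}$, $\p_{\sigma}z^{\pm}$ and $\Delta z^{\pm}$ are then $O(\Lambda^{2}\js^{-\alpha'/2})$ in $L^{2}(\mathcal V)$. Interior regularity and~\eqref{av1} give (b).

Suppose now that the lemma is false. Adding a constant to $\vfi$, we have $\vfi\leq\theta$ near $x_{0}$ and $\vfi(x_{0})=\theta(x_{0})$. Since $\theta\leq1$ and $\nabla\vfi(x_{0})\neq0$, necessarily $\theta(x_{0})<1$. For small $\delta,r>0$, the function
\[
\widetilde\vfi(x)=\vfi(x)+\delta\big(r^{2}/8-|x-x_{0}|^{2}\big)
\]
is admissible and smaller than $1$ on $\overline B(x_{0},r)\subset\Omega_{1}$. Also $\widetilde\vfi<\theta$ on the shell $r/2\leq|x-x_{0}|\leq r$. By lower semicontinuity, this shell is covered by finitely many balls $B$ with $\max_{\overline B}\widetilde\vfi<\min_{\overline B}\theta$.

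Let $\zeta\in C_{c}^{\infty}(B(x_{0},r))$ equal $1$ on $B(x_{0},r/2)$. Take $\tau=\frac12\ln t$, so that $\e^{2\tau\widetilde\vfi}=t^{\widetilde\vfi}$. We estimate $[\Delta,\zeta]z^{\pm}$ by (b), and $\zeta(\Delta\mp i\p_{\sigma})z^{\pm}$ by~\eqref{small} with $2\kappa>\max\widetilde\vfi$. This gives
\[
\av{\e^{\tau\widetilde\vfi}(\Delta\mp i\p_{\sigma})(\zeta z^{\pm})}=O(1).
\]
Since $s_{1}<2$, we have $\Lambda\leq\varepsilon_{1}\tau^{2}$ for large $t$. Corollary~\ref{carlt}, with $\lambda<\min\widetilde\vfi$, yields $\av{\e^{\tau\widetilde\vfi}\zeta z^{\pm}}=O(1)$. By (a), $\theta(x_{0})\geq\widetilde\vfi(x_{0})>\theta(x_{0})$, which is absurd.
\end{pr}

Suppose that $\theta-\vfi_{0}$ is negative somewhere. Since $\theta\geq0$ and $\vfi_{0}$ vanishes on $S$, it attains a negative minimum in $\Omega_{1}$. The minimum point is not in $\omega$, where $\theta=1$, so $\vfi_{0}$ is admissible there. This contradicts Lemma~\ref{touch}. Hence $\theta\geq\vfi_{0}>0$ in $\Omega_{1}$.

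Carleman weights may not have critical points, whereas $\Theta$ may. This difficulty is removed by a known fact on viscosity solutions (see~\cite{JLM}). We include a proof by a translation argument of the kind used by Barles and Busca~\cite{BB}.

\begin{lem}\label{visc}
Let $f$ be bounded and lower semicontinuous on an open subset of $\R^{d}$, $d\geq1$. Assume that, for smooth $\phi$, the function $f-\phi$ never has a local minimum at a point where $\nabla\phi\neq0$ and $\Delta\phi>0$. Then $f$ is superharmonic.
\end{lem}

\begin{pr}
If not, the mean value inequality fails on some closed ball $B$. There is then a harmonic polynomial which is below $f$ on $\p B$ and strictly above $f$ at the center. Adding a small positive multiple of $|x|^{2}$, we get a polynomial $\phi$ with $\Delta\phi>0$ and $\min_{B}(f-\phi)<\min_{\p B}(f-\phi)$.

For $y$ near $0$, the minimum $m(y)$ of $f-\phi(\cdot+y)$ over $B$ is attained at an interior point $x_{y}$. By assumption $\nabla\phi(x_{y}+y)=0$. Hence
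\[
m(y')\leq f(x_{y})-\phi(x_{y}+y')\leq m(y)+C|y'-y|^{2}
\]
for all $y,y'$ near $0$. So $m$ is constant near $0$. It follows that $\phi(x_{0}+y)\leq f(x_{0})-m(y)=\phi(x_{0})$ for small $y$, which contradicts $\Delta\phi>0$.
\end{pr}

For $n=2$, Lemmas~\ref{touch} and~\ref{visc} show that $\theta$ is superharmonic. It is non-negative and equals $1$ on $\omega$, so $\theta\geq\Theta$. With~\eqref{cpt}, this proves Theorem~\ref{T2}.\hfill\rule{1ex}{1ex}

\section{Optimality}\label{S5}
We work under the assumptions of Theorem~\ref{T3}. Let $\A_{0}(u,v)=(v,-Lu)$ be the skew-adjoint generator corresponding to $a=0$. We first show that a state which hardly meets the damper can be reached approximately, at a late time, from regular data.

\begin{lem}\label{reach}
Let $\mathcal E\subset P_{\Lambda}\HH$ be an $\A_{0}$-invariant subspace on which $\|\B\A_{0}V\|\leq\gamma\|V\|$. Let $V\in\mathcal E$ be a unit vector and $t\geq1$.
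\begin{enumerate}
\item[(i)] There is $U_{0}\in\D(\A^{k})$ with $\|U_{0}\|_{k}\leq C\Lambda^{k}$ and $\|\e^{t\A}U_{0}-V\|\leq C\Lambda^{k}\gamma\sqrt t$.
\item[(ii)] If $V$ is an eigenvector of $\A_{0}$ and $s>1$, there is $U_{0}\in\exp(C\Lambda^{1/s})\,\G^{s}$ with $\|\e^{t\A}U_{0}-V\|\leq\gamma\sqrt t$.
\end{enumerate}
The constants depend only on $k$, $s$ and $h$.
\end{lem}

\begin{pr}
Let $Z_{0}\in\mathcal E$ and $Z(\sigma)=\e^{\sigma\A_{0}}Z_{0}$. For any solution $U$ with data in $\D(\A)$, \eqref{weak} gives
\[
\frac12\frac{\ud}{\ud\sigma}\|U-Z\|^{2}=-\re(\B\A U,\B\A U-\B\A_{0}Z)\leq\frac14\|\B\A_{0}Z\|^{2}.
\]
Letting the data of $U$ tend to $Z_{0}$, we get
\begin{equation}\label{comp}
\|(\e^{\sigma\A}-\e^{\sigma\A_{0}})Z_{0}\|\leq\gamma\sqrt{\sigma/2}\,\|Z_{0}\|.
\end{equation}
For (i), take $Z_{0}=(1-\A_{0})^{k}\e^{-t\A_{0}}V$ and $U_{0}=(1-\A)^{-k}Z_{0}$. Then $\|Z_{0}\|\leq(2\Lambda)^{k}$, and we apply~\eqref{comp} in the formula
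\[
\e^{t\A}U_{0}-V=\int_{0}^{\infty}\frac{\sigma^{k-1}\e^{-\sigma}}{(k-1)!}\big(\e^{(t+\sigma)\A}-\e^{(t+\sigma)\A_{0}}\big)Z_{0}\,\ud\sigma .
\]
For (ii), let $\A_{0}V=i\mu V$. Fix a Gevrey function $\phi\geq0$ of order $s_{0}\in(1,s)$, supported in $[0,1]$ and with integral $1$. Put
\[
U_{0}=\int_{0}^{1}\phi(\sigma)\e^{-i\mu(t+\sigma)}\e^{\sigma\A}V\,\ud\sigma .
\]
The error estimate follows from~\eqref{comp}. Integrating by parts $j$ times, we find
\[
\|\A^{j}U_{0}\|\leq C(\Lambda+Cj^{s_{0}})^{j}\leq C(2\Lambda)^{j}+C(2Cj^{s_{0}})^{j}\leq\exp(C'\Lambda^{1/s})\,h^{j}(j!)^{s}.
\]
The last step uses $s_{0}<s$ and the inequality $x^{j}\leq(j!)^{s}\exp(sx^{1/s})$ with $x=2\Lambda/h$.
\end{pr}

Let $Y$ be a normalized spherical harmonic of large degree $m$, and write $r=|x|$. The projection onto the functions of the form $f(r)Y(x/r)$ is orthogonal both in $H$ and in $X$, so it commutes with $L$. Let $\mathcal E_{m}(\Lambda)$ be the space of elements of $P_{\Lambda}\HH$ whose components have this form. It has an orthonormal basis of at most $C\Lambda^{n}$ eigenvectors of $\A_{0}$.

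Let $V=(w,i\mu w)$ be one of them. The functions $\Delta w_{1}\mp|\mu|w_{1}$ solve $(\Delta\pm|\mu|)z=0$ in the unit ball. They are therefore multiples of $r^{1-n/2}J_{p}(|\mu|^{1/2}r)Y$ and $r^{1-n/2}I_{p}(|\mu|^{1/2}r)Y$, where $p=m+\frac n2-1$. By the parallelogram law, there are $c_{1},c_{2}\geq0$ such that
\begin{equation}\label{bes}
E_{\{r'<|x|<r''\}}[V]=\int_{r'}^{r''}\big(c_{1}J_{p}(|\mu|^{1/2}r)^{2}+c_{2}I_{p}(|\mu|^{1/2}r)^{2}\big)r\,\ud r
\end{equation}
for $0\leq r'<r''\leq1$. We use the following facts from~\cite[Chapter XV]{Wa}. The functions $J_{p}$ and $I_{p}$ are positive and increasing on $(0,p]$. They equal $\frac{(x/2)^{p}}{\Gamma(p+1)}\prod_{l}(1\mp x^{2}/j_{l}^{2})$ respectively, where $j_{l}>p$ and $\sum_{l}j_{l}^{-2}=1/(4p+4)$.

The first family of states consists of membrane waves which are totally reflected by the plate.

\begin{lem}\label{famA}
There is $C_{1}>0$ such that the following holds for $\Lambda=C_{1}m$ and all large $m$. The space $\mathcal E_{m}(\Lambda)$ satisfies the hypothesis of Lemma~\ref{reach} with $\gamma\leq m^{C}r_{0}^{m}$. It contains a unit vector $V$ with $E_{\Omega_{1}}[V]\geq cm^{-2}$, and a unit eigenvector $V'$ with
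\begin{equation}\label{shell}
E_{\{r'<|x|<r''\}}[V']\geq cm^{-n-2}\big((r'')^{2p+2}-(r')^{2p+2}\big)\qquad(0\leq r'<r''\leq1).
\end{equation}
\end{lem}

\begin{pr}
Let $\zeta\in C_{c}^{\infty}(\R)$ equal $1$ near $0$, and put $\zeta_{m}=\zeta(m(r-1))$. Define
\[
w_{1}=\frac{mr^{m+2}-(m+2)r^{m}}{2m(2m+n)}\,Y,\qquad w_{2}=-\Big(\frac1{m(2m+n)}+m(r-1)\Big)\zeta_{m}Y .
\]
Then $\Delta w_{1}=r^{m}Y$ is harmonic, and the three conditions on $S$ hold. So $w\in\D(L)$ and $Lw=(0,-\Delta w_{2})$. Moreover
\[
\|\Delta w_{1}\|_{L^{2}}=(2m+n)^{-1/2},\qquad\|w\|_{X}\leq Cm^{1/2},\qquad\|\Delta w_{2}\|_{H^{1}}\leq Cm^{5/2}.
\]
On $S$ we have $\Delta w_{2}=b_{m}Y$ with $b_{m}=O(m)$. Hence $f=Lw+(0,b_{m}\zeta_{m}Y)$ belongs to $X$, with $\|f\|_{X}\leq Cm^{5/2}$ and $\|f-Lw\|_{H}\leq Cm^{1/2}$. By~\eqref{rank},
\[
\|QLw\|_{H}\leq C(m^{3/2}/C_{1}+m^{1/2}).
\]
A function $z=z(r)Y$ on $\Omega_{1}$ satisfies $\|z\|_{L^{2}}\leq Cm^{-2}\|z\|_{H^{2}}$, as one sees by applying the spherical Laplacian $\sum_{i<j}(x_{i}\p_{j}-x_{j}\p_{i})^{2}$. Using~\eqref{r1} with $a=0$ for $(Qw,0)$, we get
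\[
\|\Delta(Qw)_{1}\|_{L^{2}}\leq Cm^{-2}\|QLw\|_{H}\leq Cm^{-1/2}(C_{1}^{-1}+m^{-1}),
\]
with $C$ independent of $C_{1}$. For large $C_{1}$ and $m$ this is at most $\frac12\|\Delta w_{1}\|_{L^{2}}$. So $V=(Pw,0)/\|Pw\|_{X}$ satisfies $E_{\Omega_{1}}[V]\geq cm^{-2}$. By the Cauchy-Schwarz inequality, some eigenvector $V'$ of the basis has $E_{\Omega_{1}}[V']\geq cm^{-n-2}$.

For $x^{2}\leq C_{1}m$ and large $m$, both infinite products above lie between two positive constants. By~\eqref{bes}, every eigenvector in $\mathcal E_{m}(\Lambda)$ therefore has $E_{\{r'<|x|<r''\}}$ comparable to $((r'')^{2p+2}-(r')^{2p+2})E_{\Omega_{1}}$. This gives~\eqref{shell}. It also gives $E_{\omega}\leq Cr_{0}^{2m}$ for unit eigenvectors, so we may take $\gamma=C\Lambda^{1+n/2}r_{0}^{m}$.
\end{pr}

The second family consists of plate waves which turn around the damper.

\begin{lem}\label{famB}
Let $K=\{r_{2}\leq|x|\leq r_{3}\}$, where $r_{0}<r_{1}<r_{2}<r_{3}<1$, and let $\Lambda=m^{2}/r_{1}^{2}$. For large $m$, the space $\mathcal E_{m}(\Lambda)$ satisfies the hypothesis of Lemma~\ref{reach} with $\gamma\leq\e^{-cm}$. It contains a unit vector $V$ with $E_{K}[V]\geq c$, and a unit eigenvector $V'$ with $E_{K}[V']\geq cm^{-2n}$.
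\end{lem}

\begin{pr}
Fix $r_{*}\in(r_{0},r_{1})$ and put $\delta=(1-r_{*}^{2}/r_{1}^{2})^{1/2}$. Let $0<|\mu|\leq\Lambda$, and let $y(\xi)$ be $J_{p}(|\mu|^{1/2}\e^{\xi})$ or $I_{p}(|\mu|^{1/2}\e^{\xi})$. For $\xi\leq\ln r_{*}$ this function is positive and increasing, and
\[
y''=(p^{2}\mp|\mu|\e^{2\xi})y\geq\delta^{2}m^{2}y .
\]
Hence $y(\xi)\geq y(\ln r_{0})\cosh(\delta m(\xi-\ln r_{0}))$ for $\ln r_{0}\leq\xi\leq\ln r_{*}$. By~\eqref{bes}, $E_{\omega}\leq C\e^{-cm}$ for unit eigenvectors. This gives the bound on $\gamma$, with a smaller $c$.

Let $w=(\zeta(r)Y,0)$, where $\zeta\in C_{c}^{\infty}((r_{2},r_{3}))$ is fixed and $\|w\|_{H}=1$. Then $\|w\|_{X}\leq(1+o(1))m^{2}/r_{2}^{2}$, so $\|Qw\|_{H}\leq r_{1}^{2}/r_{2}^{2}+o(1)$. It follows that
\[
\|(Pw)_{1}\|_{L^{2}(K)}\geq(Pw,w)_{H}=1-\|Qw\|_{H}^{2}\geq c .
\]
We take $V=(0,Pw)/\|Pw\|_{H}$, and we find $V'$ by the Cauchy-Schwarz inequality as before.
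\end{pr}

\subsection*{Proof of Theorem~\ref{T3}}
Given a large $t$, take $m=\lceil C_{2}\ln t\rceil$. If $C_{2}$ is large, then $\gamma\sqrt t$ is exponentially small in $m$ for both families, and the errors in Lemma~\ref{reach} are negligible.

We apply Lemma~\ref{reach}(i) to the vectors $V$ of Lemmas~\ref{famA} and~\ref{famB}. After normalizing the data we obtain $E_{\Omega_{1}}(t)\geq cm^{-2k-2}$ in the first case and $E_{K}(t)\geq cm^{-4k}$ in the second. This proves (i).

Lemma~\ref{reach}(ii), applied to the two eigenvectors $V'$, gives
\[
\sup_{\G^{s}}E_{\Omega_{1}}(t)\geq\exp(-Cm^{1/s}),\qquad\sup_{\G^{s}}E_{K}(t)\geq\exp(-Cm^{2/s}).
\]
The first bound is (ii). If $s>2$, the second one and~\eqref{cpt} show that $\min_{K}\theta=0$ for every shell $K$ as in (i). Since $a$ is radial, so is $\theta$. The radial open set $\{\theta>0\}$ contains no such shell, and therefore $\theta=0$ for $r_{0}\leq|x|<1$.

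Now let $1<s<2$. Write $\theta(x)=\vartheta(\xi)$, where $\xi=\ln|x|/\ln r_{0}\in(0,\infty)$. For a function $\vfi(x)=\phi(\xi)$ with $\phi'\neq0$, the expression in the definition of admissibility equals
\[
\p_{r}^{2}\vfi+r^{-1}\p_{r}\vfi=(r\ln r_{0})^{-2}\phi''(\xi).
\]
By Lemma~\ref{touch} and Lemma~\ref{visc} with $d=1$, the function $\vartheta$ is concave. It is non-negative and equals $1$ for $\xi>1$. Hence $\vartheta(\xi)\geq\xi$ on $(0,1]$, and $\vartheta(\xi)/\xi$ is non-increasing. To prove that $\vartheta(\xi)=\xi$ on $(0,1]$, it is therefore enough to show that
\begin{equation}\label{last}
\vartheta(\xi)\leq\frac{\xi}{1-\xi}\qquad(0<\xi<1),
\end{equation}
for then $\lim_{\xi\to0}\vartheta(\xi)/\xi\leq1$.

Fix $0<\xi<\delta<1$ and $0<\alpha<\vartheta(\xi)$. Let $r'=r_{0}^{\xi}$, and take $r''>r'$ so close to $r'$ that $\theta>\alpha$ on $K=\{r'\leq|x|\leq r''\}$. By~\eqref{shell}, the eigenvector $V'$ of Lemma~\ref{famA} satisfies $E_{K}[V']\geq cm^{-n-2}r_{0}^{2m\xi}$. At the time $t=r_{0}^{-2m(1-\delta)}$ we have
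\[
\gamma^{2}t\leq m^{C}r_{0}^{2m\delta}=o(E_{K}[V']).
\]
Lemma~\ref{reach}(ii) and~\eqref{cpt} then give, for large $m$,
\[
\exp(-Cm^{1/s})\,r_{0}^{2m\xi}\leq\sup_{\G^{s}}E_{K}(t)\leq Cr_{0}^{2m(1-\delta)\alpha}.
\]
Since $s>1$, letting $m\to\infty$ yields $(1-\delta)\alpha\leq\xi$. Letting $\delta\to\xi$ and $\alpha\to\vartheta(\xi)$, we obtain~\eqref{last}. This completes the proof of (iii).\hfill\rule{1ex}{1ex}

\end{document}
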